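# A SHORT PROOF OF THE CHAN–JIN THEOREM ON CIRCULANT AND SKEW-CIRCULANT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n$ be the Toeplitz matrices generated by $\alpha+ig$, where $\alpha\neq0$ is real and $g$ is a real function in the Wiener class. Write $A_n=\frac12(C_n+S_n)$, with $C_n$ circulant, $S_n$ skew-circulant and all three main diagonals equal. Chan and Jin proved that, for each $\varepsilon>0$, both $C_n^{-1}A_n-I$ and $S_n^{-1}A_n-I$ split into a matrix of norm at most $\varepsilon$ and a matrix of rank bounded independently of $n$. We prove this by expanding $C_n-A_n$ in shift matrices and cutting the sum in two. The argument needs no eigenvalues, no comparison of matrix norms and no approximation theory. Under the same hypotheses, it leads to short proofs that the singular values cluster at one and that the conjugate gradient method converges superlinearly on the normalized preconditioned systems.

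**Abbreviated Title.** A Short Proof of the Chan–Jin Theorem

**Key Words.** Toeplitz matrix, circulant matrix, skew-circulant matrix, preconditioned conjugate gradient method

## §1 Introduction.

Consider a linear system $A_nx=b$ with coefficient matrix

$$
A_n=\begin{bmatrix}
a_0&a_1&\cdots&a_{n-1}\\
a_{-1}&a_0&\ddots&\vdots\\
\vdots&\ddots&\ddots&a_1\\
a_{1-n}&\cdots&a_{-1}&a_0
\end{bmatrix},
\qquad a_{-k}=-\bar a_k\quad(k\neq0). \tag{1}
$$

Put $\alpha=\operatorname{Re}a_0$, so that $A_n-\alpha I$ is skew-Hermitian. Chan and Jin [2] call such matrices Toeplitz matrices of skew-Hermitian type. They take $a_0=\alpha$, but allowing an imaginary part costs nothing.

Circulant preconditioning of Toeplitz systems goes back to Strang [11], and Chan and Strang [3] proved clustering for symmetric matrices generated by positive functions in the Wiener class. Two elementary methods of proof have since become standard. The first, due to Chan [1], separates a principal submatrix from the difference between matrix and preconditioner, and estimates it in the $\ell_1$- and $\ell_\infty$-norms. Chan and Jin [2] used it for (1). The second, developed by Chan and Yeung [4, 5] and used more recently by Hon [8], approximates the generating function by a trigonometric polynomial. The resulting Toeplitz and circulant errors are then bounded separately. From these works we keep the idea that low frequencies contribute low rank and high frequencies contribute small norm. Our contribution is to arrange the proof so that the supporting estimates of both methods become unnecessary.

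In §2 we prove the main theorem of [2], which is Theorem 2 both there and here, together with its corollary on clustering. The hypotheses are $\alpha\ne0$ and $\sum|a_k|<\infty$. We also treat, for large $n$, the variant in which the generating function is $i$ times a positive function in the Wiener class. In §3 we recover the convergence rate of [2] for smooth generating functions by an argument of Winther [12]. The proofs are compared in §4.

## §2 Spectrum of the Preconditioned Matrices.

The generating function of (1) is

$$
f(\theta)=\sum_{k=-\infty}^{\infty}a_ke^{-ik\theta}=\alpha+ig(\theta),
$$

with $g$ real. To say that $g$ is in the Wiener class means that $\sum|a_k|<\infty$.

The preconditioners of [2] are Toeplitz matrices with main diagonal $a_0$. For $0<k<n$, their $k$-th superdiagonal is $a_k\pm a_{k-n}$ and their $k$-th subdiagonal is $a_{-k}\pm a_{n-k}$. The upper signs give the circulant $C_n$ and the lower signs give the skew-circulant $S_n$. We write $P_n$ for either matrix and keep this sign convention throughout.

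For $0<k<n$, define the $n$-by-$n$ shift matrices

$$
J_k=\begin{bmatrix}0&0\\ I_k&0\end{bmatrix},
\qquad
J_{-k}=J_k^*=\begin{bmatrix}0&I_k\\ 0&0\end{bmatrix},
$$

where $I_k$ is the identity of order $k$. Both have $\ell_2$-norm one. Their ones fill the $(n-k)$-th subdiagonal and superdiagonal respectively, so the definition of $P_n$ reads

$$
P_n=A_n\pm\sum_{0<|k|<n}a_kJ_k. \tag{2}
$$

For $\alpha\neq0$ we deduce three facts from (2):

I. the matrices $A_n$ and $P_n$ and their inverses are bounded independently of $n$;

II. $P_n^{-1}A_n-I$ is a matrix of low rank plus a matrix of small norm;

III. the singular values of $P_n^{-1}A_n$ cluster at one.

The estimates are expressed through the tails

$$
\rho_N=\frac1{|\alpha|}\sum_{|k|>N}|a_k|,\qquad N=0,1,2,\dots, \tag{3}
$$

which decrease to zero. We begin with I.

**Theorem 1.** *Suppose that $f=\alpha+ig$, with $\alpha\ne0$ real and $g$ a real function in the Wiener class. For every $n$, each $X\in\{A_n,C_n,S_n\}$ is invertible, and*

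$$
\|X^{-1}\|_2\le\frac1{|\alpha|},\qquad \|X\|_2\le2\sum_k|a_k|.
$$

**Proof.** Since $(a_kJ_k)^*=-a_{-k}J_{-k}$, the sum in (2) is skew-Hermitian, and hence so is $X-\alpha I$. Therefore, for every vector $x$,

$$
|\alpha|\,\|x\|_2^2=|\operatorname{Re}x^*Xx|\le\|x\|_2\|Xx\|_2 .
$$

This gives invertibility and the first bound. The second, which is not needed below, follows from (2) and the triangle inequality on writing $A_n$ as the sum of its diagonals. $\square$

Fact II is the main theorem.

**Theorem 2.** *Suppose that $f=\alpha+ig$, with $\alpha\ne0$ real and $g$ a real function in the Wiener class, and let $P_n$ be $C_n$ or $S_n$. For all $n\ge1$ and $N\ge0$ there are matrices $M_n$ and $L_n$ with*

$$
P_n^{-1}A_n=I+M_n+L_n,\qquad \|M_n\|_2\le\rho_N,\qquad \operatorname{rank}L_n\le2N.
$$

*In particular, given $\varepsilon>0$, a single $N>0$ gives $\|M_n\|_2<\varepsilon$ and $\operatorname{rank}L_n\le2N$ for all $n$.*

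**Proof.** By (2),

$$
P_n^{-1}A_n=I\mp\sum_{0<|k|<n}a_kP_n^{-1}J_k .
$$

Let $L_n$ collect the signed terms with $|k|\le N$, and let $M_n$ collect the others. For $|k|\le N$, the matrix $J_k$ vanishes outside its first $N$ and last $N$ columns, and so does $P_n^{-1}J_k$. Hence $\operatorname{rank}L_n\le2N$. By Theorem 1 the $k$-th term has norm at most $|a_k|/|\alpha|$. Hence $\|M_n\|_2\le\rho_N$. The last assertion holds because $\rho_N\to0$. $\square$

For III, set

$$
T_n=P_n^{-1}A_n,\qquad G_n=T_n^*T_n .
$$

The eigenvalues of the normalized preconditioned matrix $G_n$ are the squares of the singular values of $T_n$. We apply the usual dimension count for singular values, see Horn and Johnson [9, Chapter 3], directly to $T_n$.

**Corollary 1.** *Under the hypotheses of Theorem 2, for all $n\ge1$ and $N\ge0$, at most $4N$ singular values $\sigma$ of $T_n$ satisfy $|\sigma-1|>\rho_N$. Consequently, given $\varepsilon>0$, there is an $N>0$ such that, for every $n$, at most $4N$ eigenvalues of $G_n$ lie outside $[1-\varepsilon,1+\varepsilon]$.*

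**Proof.** If $L_nx=0$, then $T_nx=x+M_nx$, and so

$$
(1-\rho_N)\|x\|_2\le\|T_nx\|_2\le(1+\rho_N)\|x\|_2 .
$$

The upper inequality fails for every nonzero $x$ in the span of the right singular vectors with $\sigma>1+\rho_N$. Thus $L_n$ is injective on this span, whose dimension is therefore at most $2N$. In the same way, the lower inequality allows at most $2N$ singular values below $1-\rho_N$. All other singular values satisfy $|\sigma^2-1|\le\rho_N(2+\rho_N)$, which is less than $\varepsilon$ for large $N$. $\square$

Chan and Jin also consider $f=ig$ with $g$ positive. Here $\alpha=0$, and the diagonal entry $a_0$ is $i$ times the mean of $g$. Only the bound on the inverses needs a different proof. It uses the familiar representation of circulants and skew-circulants through a cyclic shift, see Davis [6].

**Theorem 2′.** *Suppose that $f=ig$, with $g$ a positive function in the Wiener class, and put $\gamma=\frac12\min g$. There is an $n_0$ such that the conclusions of Theorems 1 and 2 and Corollary 1 hold for all $n\ge n_0$, with $\gamma$ in place of $|\alpha|$ both there and in (3).*

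**Proof.** Define the unitary matrix $\Pi$ by $\Pi x=(x_2,\dots,x_n,\pm x_1)^T$. For $0<k<n$, the power $\Pi^k$ is $\pm J_k$ plus the matrix with ones on the $k$-th superdiagonal, and $\Pi^{-k}$ is its transpose. Thus (2) becomes

$$
P_n=\sum_{|k|<n}a_k\Pi^k .
$$

It follows that $-iP_n$ is unitarily similar to a diagonal matrix whose diagonal entries are values of $\sum_{|k|<n}(-ia_k)e^{-ik\theta}$. These partial sums are real and converge uniformly to $g$, so they are at least $\gamma$ from some $n_0$ on. For $n\ge n_0$ we obtain

$$
\gamma\|x\|_2^2\le\operatorname{Im}x^*Xx
$$

for $X=C_n$ and $X=S_n$, and hence for their average $A_n$. By the Cauchy–Schwarz inequality, $X$ is invertible and $\|X^{-1}\|_2\le1/\gamma$. The preceding proofs used $\alpha\neq0$ only to obtain such a bound. $\square$

Taking $N\ge n_0$ gives these statements in the form "for all $n>N$" used in [2].

## §3 Rate of Superlinear Convergence.

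Apply the conjugate gradient method, in exact arithmetic, to

$$
G_nx=T_n^*P_n^{-1}b .
$$

Let $e_r$ be the error after $r$ steps, and put $\|x\|^2=x^*G_nx$. We use the standard error bound for a Hermitian positive definite system, see Golub and Van Loan [7]: every polynomial $p$ of degree at most $r$ with $p(0)=1$ satisfies

$$
\|e_r\|\le\max_{\lambda}|p(\lambda)|\;\|e_0\|, \tag{4}
$$

where $\lambda$ runs over the eigenvalues of $G_n$. In particular, $e_r=0$ for $r\ge n$. Following Winther [12], we place the roots of $p$ at the outlying eigenvalues, taken in a single list regardless of the side of one on which they lie.

**Theorem 3.** *Suppose that $f=\alpha+ig$, with $\alpha\ne0$ real and $g$ a real function in the Wiener class. Put $\kappa=1+\rho_0$. For either preconditioner and all $n,m\ge1$,*

$$
\|e_{4m}\|\le\prod_{N=0}^{m-1}\bigl(4\kappa^3\rho_N\bigr)^4\,\|e_0\| . \tag{5}
$$

*Suppose in addition that $g$ is $\ell+1$ times differentiable as a $2\pi$-periodic function, where $\ell>0$, and that $g^{(\ell+1)}\in L^1[0,2\pi)$. Then there is a constant $c$, determined by $f$ and $\ell$, such that*

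$$
\|e_{4m}\|\le\frac{c^m}{(m!)^{4\ell}}\,\|e_0\| . \tag{6}
$$

**Proof.** We may assume $4m<n$. By (2),

$$
T_n=I\mp P_n^{-1}\sum_{0<|k|<n}a_kJ_k,\qquad
T_n^{-1}=I\pm A_n^{-1}\sum_{0<|k|<n}a_kJ_k .
$$

By Theorem 1 both matrices have norm at most $\kappa$, so the singular values $\sigma_1,\dots,\sigma_n$ of $T_n$ lie in $[1/\kappa,\kappa]$. Number them so that $\delta_j=|\sigma_j-1|$ is nonincreasing. Corollary 1 then says that $\delta_j\le\rho_N$ whenever $j>4N$.

The polynomial

$$
p(t)=\prod_{j=1}^{4m}\Bigl(1-\frac{t}{\sigma_j^2}\Bigr)
$$

vanishes at $\sigma_1^2,\dots,\sigma_{4m}^2$. At an eigenvalue $\sigma_s^2$ with $s>4m$, its $j$-th factor has modulus

$$
|\sigma_j-\sigma_s|\,\frac{\sigma_j+\sigma_s}{\sigma_j^2}\le2\delta_j\cdot2\kappa^3 .
$$

Grouping the factors in fours and using (4), we obtain (5).

Under the smoothness hypothesis, integration by parts gives $|a_k|\le c_1|k|^{-\ell-1}$ for $k\ne0$, where $c_1=\|g^{(\ell+1)}\|_{L^1}$, see Katznelson [10]. Hence

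$$
\rho_N\le\frac{2c_1}{|\alpha|}\left(\frac1{(N+1)^{\ell+1}}+\int_{N+1}^{\infty}\frac{dt}{t^{\ell+1}}\right)\le\frac{c_2}{(N+1)^\ell},
$$

with $c_2=2c_1(1+1/\ell)/|\alpha|$. Substitution in (5) gives (6) with $c=(4\kappa^3c_2)^4$. $\square$

Since $\rho_N\to0$, the $m$-th root of the product in (5) tends to zero. Thus (5) gives superlinear convergence, uniformly in $n$, without the extra smoothness hypothesis. In the smooth case, putting $m=2q$ in (6) and using $(2q)!\ge((q-1)!)^2$ gives the rate of [2]:

$$
\|e_{8q}\|\le\frac{(c^2)^q}{((q-1)!)^{8\ell}}\,\|e_0\| .
$$

With Theorem 2′ in place of Theorem 1 and Corollary 1, the same proof yields the following.

**Theorem 3′.** *Suppose that $f=ig$, with $g$ a positive function in the Wiener class, and let $\gamma$ and $n_0$ be as in Theorem 2′. Then (5) holds for $n\ge n_0$, with $\gamma$ in place of $|\alpha|$ in (3). If $g$ satisfies the smoothness hypothesis of Theorem 3, then (6) also holds for $n\ge n_0$.*

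## §4 Comparison with Earlier Proofs.

The algorithm is unchanged, so we refer to [2] for numerical experiments. Table 1 compares the ingredients of the proofs. The polynomial approximation method was developed for related circulant preconditioners, and its column lists the corresponding steps.

| Step | Submatrix method [1, 2] | Polynomial approximation [4, 5] | Present proof |
|---|---|---|---|
| Bound on $P_n^{-1}$ | Eigenvalues and normality | Eigenvalues as samples of a convolution | Real part of $x^*P_nx$ |
| Splitting | Separation of a principal submatrix | Three terms, through an auxiliary polynomial | One sum, cut at $N$ |
| Small part | Column sums, equality of the $\ell_1$- and $\ell_\infty$-norms, interpolation between them | Separate sup-norm bounds for Toeplitz and circulant matrices | Triangle inequality |
| Clustering of $G_n$ | Expansion of $T_n^*T_n$, a second splitting, interlacing | A second splitting, eigenvalue perturbation | Restriction to $\ker L_n$ |

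*Table 1. Ingredients of the Three Proofs*

Our proof of the main theorem consists of the identity (2), the displayed inequality in the proof of Theorem 1, and the proof of Theorem 2. In §3, one ordering and one estimate for a linear factor replace the two-sided ordering and the maximization of quadratic factors in [2].

The simplification relies on absolute summability, which is the hypothesis of [2]. The method of [5] also handles continuous generating functions outside the Wiener class, with a different preconditioner, and our argument does not cover that case.

## References

[1] R. H. Chan, *Circulant preconditioners for Hermitian Toeplitz systems*, SIAM J. Matrix Anal. Appl. 10 (1989), 542–550.

[2] R. H. Chan and X.-Q. Jin, *Circulant and skew-circulant preconditioners for skew-Hermitian type Toeplitz systems*, BIT 31 (1991), 632–646. Statements and numbering are cited from the preprint version.

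[3] R. H. Chan and G. Strang, *Toeplitz equations by conjugate gradients with circulant preconditioner*, SIAM J. Sci. Statist. Comput. 10 (1989), 104–119.

[4] R. H. Chan and M.-C. Yeung, *Circulant preconditioners constructed from kernels*, SIAM J. Numer. Anal. 29 (1992), 1093–1103.

[5] R. H. Chan and M.-C. Yeung, *Circulant preconditioners for complex Toeplitz matrices*, SIAM J. Numer. Anal. 30 (1993), 1193–1207.

[6] P. J. Davis, *Circulant Matrices*, Wiley, New York, 1979.

[7] G. H. Golub and C. F. Van Loan, *Matrix Computations*, Johns Hopkins University Press, Baltimore, 1983.

[8] S. Hon, *Optimal preconditioners for systems defined by functions of Toeplitz matrices*, arXiv:1802.03622, 2018.

[9] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, Cambridge, 1991.

[10] Y. Katznelson, *An Introduction to Harmonic Analysis*, 2nd ed., Dover, New York, 1976.

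[11] G. Strang, *A proposal for Toeplitz matrix calculations*, Stud. Appl. Math. 74 (1986), 171–176.

[12] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal. 17 (1980), 14–17.
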